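# The neural network–QFT correspondence at small finite coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erbin, Lahoche and Ousmane Samary [1] proposed to study finite-width neural networks with the non-perturbative renormalization group, closing the flow equations by truncation. In this paper we control the exact coarse-grained action. We consider one hidden layer of $N$ independent, identically distributed neurons with bounded features and Gaussian output weights. The data and the activation are otherwise arbitrary. The relevant parameter is a running coupling $g$, which in homogeneous examples is the number of resolved modes divided by $N$.

Our two main results hold uniformly in the number of modes when $g\le c\lambda^2$, where $\lambda\in(0,1]$ measures the softness of the regulator. First, the normalized propagator of the Wetterich equation is bounded in mean square. Second, the Schwinger–Dyson hierarchy has a convergent closure. For fixed $\lambda$ and $\varepsilon$, it computes the gradient of the action with mean square error $\varepsilon+O(1/N)$ per mode, by a circuit of polynomial size.

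We also prove factorial remainder bounds for the Feynman series at small coupling. On a sphere, with a non-degenerate activation and a sharp cut-off keeping $1\ll M\ll N/\log N$ modes, an action of degree $2r$ with a large-field cut-off describes the network in total variation if and only if $M\ll N^{2r/(2r+1)}$.

## 1 Introduction and outline

A randomly initialized neural network is a random function. At infinite width it is a Gaussian process [2], that is, a free field. The NN-QFT correspondence of Halverson, Maiti and Stoner [3] represents finite width by interactions, so that the tools of quantum field theory (QFT) can be applied to neural networks (NNs).

The authors of [1] brought the non-perturbative renormalization group (RG) [4] to this correspondence. Their *passive* RG varies the resolution of the data, and their *active* RG varies the standard deviation $\sigma_W$ of the weights. They observed that the usual logic is reversed: the exact two-point function is known, while the action is not. They therefore assumed a form for the action and closed the hierarchy of vertex equations by approximations. This leaves three questions. Up to which resolution does a polynomial action describe the network? Is the exact flow regular? Can the hierarchy be closed with an error that tends to zero at a fixed, non-zero coupling?

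Formal actions in powers of $1/N$ are constructed in [5, 6]. For a fixed number of inputs, and at any depth, there are rigorous entropic bounds [7] and Edgeworth expansions [8, 9]. Functional limit theorems such as [10] compare the network with its Gaussian limit. The saddlepoint approximation of [11] allows a growing dimension, provided its square is small compared with the number of summands. The idea that expanding a logarithm can reach almost linear dimension appears in [12], for Laplace integrals with a given real exponent. Here the exponent is the unknown. The works [13, 14] address the converse problem of realizing a prescribed QFT by a network.

We answer the three questions for one hidden layer with bounded features, at small coupling. Theorem 1 bounds the error of the Feynman action at every order, and Theorem 2 shows on the sphere that its power of the coupling is optimal. Theorems 3 and 4 are the main results. They require a soft regulator, but they use no expansion in the coupling and allow a number of modes proportional to $N$.

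Theorem 4 also gives nearly Bayes-optimal regression by polynomial-size circuits, with no randomness assumption on the inputs. Its closure resembles message passing. Optimality results for message passing, such as [15], rely on random designs, and they show that phase transitions do occur in related sparse models.

Several ingredients have classical origins. Our power-counting is a variant of the operator bounds in [16, 17]. The key inequality behind Theorems 3 and 4 is proved with the anti-Wick method for Gårding inequalities [18]. It replaces a positivity that would be automatic for self-decomposable laws [19]. The closure uses an energy increment argument, as in regularity lemmas [20].

**Outline.** Section 2 defines the action, the coupling and the power-counting. Section 3 treats the Feynman series, and Section 4 the theory at finite coupling. All proofs are in Appendix A.

## 2 NN-QFT, regulators and power-counting

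Throughout, $A$ and $c$ denote large and small positive absolute constants, which may change from line to line. Subscripts indicate dependence on parameters. We write $\gamma_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. Matrices carry the operator norm, and coefficient tensors the Hilbert–Schmidt norm.

### 2.1 The coarse-grained network

We retain $n$ values or modes of the network:
$$f=\frac1{\sqrt N}\sum_{i=1}^N a_i\Phi_i\in\mathbb R^n,\qquad K=\mathbb E\,\Phi\Phi^{T},\qquad N\ge2 .$$
The features $\Phi_i$ are independent copies of a bounded random vector $\Phi$. The output weights $a_i$ are independent standard Gaussians, independent of the features.

A regulator is a positive definite matrix $R$. The regulated partition function is
$$Z_R[j]=\mathbb E\exp\big(-\tfrac12\langle f,Rf\rangle+\langle j,f\rangle\big).$$
Its modified Legendre transform $\Gamma_R$ solves the Wetterich equation as $R$ varies.

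Let $Y=f+R^{-1/2}\xi$, with $\xi$ an independent standard Gaussian vector. The density of $Y$ is proportional to $e^{-\langle y,Ry\rangle/2}Z_R[Ry]$, so solving the flow amounts to finding this density. We also allow the *sharp cut-off* $R^{-1}=0$ when $K$ is invertible.

We normalize by the exact two-point function:
$$X=(K+R^{-1})^{-1/2}Y,\qquad \varphi_i=(K+R^{-1})^{-1/2}\Phi_i,\qquad C=\mathbb E\,\varphi\varphi^T\preceq I .$$
Given the features, $X$ is a centered Gaussian vector with covariance
$$\Sigma=I-C+\frac1N\sum_{i=1}^N\varphi_i\varphi_i^T .$$

**Definition 1.** The *action* is $S=-\log p$, where $p$ is the density of $X$. Fix $L\ge1$ such that $|\varphi|^2\le L$ almost surely. The *running coupling*, the *effective number of modes* and the *softness* of the regulator are
$$g=L/N,\qquad M=\max(1,\operatorname{tr}C)\le L,\qquad \lambda=1-\|C\| .$$

For finite $R$ we have $\lambda=(1+\|R^{1/2}KR^{1/2}\|)^{-1}>0$. Functions of the field are always evaluated at $X$ inside expectations. Our estimates therefore concern the configurations that the network itself produces.

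### 2.2 The Feynman action

Put $\hbar=1/N$ and $z(J)=\mathbb E\,e^{\hbar\langle\varphi,J\rangle^2/2}$. Then
$$Z(J):=\mathbb E\,e^{\langle J,X\rangle}=e^{\langle J,(I-C)J\rangle/2}\,z(J)^N .$$
As a formal series, $\log Z=|J|^2/2+U(J)$ with $U=\sum_{m\ge2}\hbar^{m-1}U_m$. Here $U_m$ is the part of degree $2m$ of $\log\mathbb E\,e^{\langle\varphi,J\rangle^2/2}$. Following the Edgeworth prescription of [5], define polynomials $S_k$ by the formal identity
$$\exp\Big(-\sum_{k\ge1}\hbar^kS_k(x)\Big)=\frac{e^{U(-\partial)}\gamma_I(x)}{\gamma_I(x)}=\mathbb E_\xi\, e^{U(x+i\xi)} .\tag{2.1}$$
The *Feynman action* is
$$S^{(r)}(x)=\tfrac12|x|^2+\sum_{k=1}^{r-1}\hbar^kS_k(x).$$
It has degree at most $2r$.

### 2.3 Power-counting without a background

It was argued in [1] that power-counting should not depend on a geometry of the data-space. The following version has this property.

A *diagram* is a finite multigraph, with loops and external legs allowed, in which every vertex has positive even degree. Legs count towards the degree. Each vertex $u$ carries an independent copy $\varphi_u$ of $\varphi$. The *amplitude* is the expectation of the product of $\langle\varphi_u,\varphi_{u'}\rangle$ over edges and of $\langle\varphi_u,x\rangle$ over legs. In a *rooted* diagram, one leg carries a fixed vector $v$ in place of $x$. The *order* is
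$$o=\sum_u\big(\tfrac12\deg u-1\big)+\#\{\text{components}\}-1 .$$

**Proposition 1.** *A rooted diagram of order $o$ has $D\le 2o+1$ legs besides the root. Its amplitude is $\langle T,x^{\otimes D}\rangle$, where $\|T\|\le\langle v,Cv\rangle^{1/2}L^{o}$.*

## 3 Flowing with the resolution: the passive RG

### 3.1 The action at every order

**Theorem 1.** *Let $r\ge1$.*

*(a) If $rg\le c\lambda$, then*
$$\mathbb E\,|\nabla S-\nabla S^{(r)}|^2\le\frac M\lambda\Big(\frac{Arg}{\lambda}\Big)^{2r}.$$

*(b) Take any regulator, possibly sharp, and suppose that $rg\log(nN)\le c$. The event $\mathcal E=\{\|\Sigma-I\|\le1/2\}$ has probability at least $1-(nN)^{-10r}$. For the law conditioned on $\mathcal E$, and its action $S$,*
$$\operatorname{Var}(S-S^{(r)})+\mathbb E\,|\nabla S-\nabla S^{(r)}|^2\le M(Arg)^{2r}.$$

For $g\le c\lambda$, optimizing $r$ in (a) gives the error $\lambda^{-1}e^{-c\lambda/g}$ per mode, whatever the dimension. In (b), if $n,L\le N/\log^2N$ and $N$ is large, the choice $r=\lceil\log N/\log\log N\rceil$ gives $\operatorname{Var}(S-S^{(r)})\le1/N$.

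### 3.2 Sharp thresholds on the sphere

Consider
$$f(\omega)=N^{-1/2}\sum_ia_i\,\sigma(\sigma_W\,w_i\cdot\omega),\qquad\omega\in\mathbb S^d,$$
where $d\ge1$, the $w_i$ are uniform on $\mathbb S^d$, and $\sigma$ is locally bounded. The kernel $\sigma(\sigma_W w\cdot\omega)$ multiplies spherical harmonics of degree $\ell$ by a number $b_\ell$. We call $\sigma$ *non-degenerate* if $b_\ell\ne0$ for all even $\ell$, or for all odd $\ell$. This holds for the ReLU and for the exponential activation of the Gauss-net.

Keep, with a sharp cut-off, the space $H$ of harmonics with $\ell\le\Lambda$ and $b_\ell\neq0$. Up to signs, which we absorb, the normalization divides each mode by $b_\ell$. Then $\varphi$ is the reproducing kernel of $H$ at $w$, so
$$\langle\varphi,J\rangle=J(w),\qquad C=I,\qquad n=L=M\asymp\Lambda^d,\qquad g=M/N .$$
Integrals over the sphere are normalized. Up to a constant,
$$S^{(2)}(x)=\frac12\Big(1+\frac{M-1}N\Big)\int x^2-\frac1{8N}\Big[\int x^4-\Big(\int x^2\Big)^2\Big].$$
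The contact term is local in the space of weights. Its coupling $u_4=-3/N$ has the negative sign found numerically in [1].

Because of this sign, a large-field cut-off must be allowed. Let $\Delta_r$ be the infimum of the total variation distances between the law of $X$ and probability measures $\mathbf 1_\Omega e^{-Q}dx$. Here $Q$ is any polynomial of degree at most $2r$ and $\Omega$ is any Borel set.

**Theorem 2.** *Fix $d$, $r$ and a non-degenerate activation. Suppose that $M\to\infty$ and $M\log N/N\to0$, and put $\eta=M^{r+1/2}/N^r$. Then*
$$\Delta_r\asymp\min(1,\eta),$$
*and $\Delta_r\to1$ if $\eta\to\infty$. The upper bound is attained with $Q=S^{(r)}+\mathrm{const}$.*

Thus quartic actions are valid up to $N^{4/5}$ modes, and sextic actions up to $N^{6/7}$. Both ranges extend beyond $N^{2/3}$, above which the network is asymptotically singular with respect to every free field. Some restriction on $M$ is unavoidable: for $M>(d+1)N$, a count of parameters shows that $X$ has no density.

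## 4 Flowing at finite coupling: beyond the Feynman series

We return to general features and assume
$$\lambda>0,\qquad g\le c\lambda^2 .\tag{4.1}$$
This allows $n$ to be proportional to $N$. For example, take an activation bounded by $1$, any $n$ inputs, and $R=\sigma_0^{-2}I$. Then we can use $L=\max(1,n/\sigma_0^2)$, and $\lambda=\sigma_0^2/(\sigma_0^2+\|K\|)$. If $\sigma_0$ is fixed and $\|K\|$ is bounded, (4.1) only requires $n/N$ to be below a constant.

### 4.1 Regularity of the flow

The full propagator in the Wetterich equation is
$$\mathcal G_R=(\Gamma_R^{(2)}+R)^{-1}=\nabla^2\log Z_R[RY]=\operatorname{Cov}(f\mid Y).$$
Theorem 1 leaves room for singularities of size $e^{-c\lambda/g}$, which no order of perturbation theory can detect.

**Theorem 3.** *Under (4.1), every unit vector $v$ satisfies*
$$\mathbb E\,|\nabla^2S\,v|^2\le A\lambda^{-2},\qquad \mathbb E\,|R^{1/2}\mathcal G_RR^{1/2}v|^2\le A\lambda^{-2}.$$

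Along the flow $R\to\tau R$, the standard derivative formula for Gaussian observations reads
$$\frac{d}{d\tau}\,\mathbb E\operatorname{tr}(R\,\mathcal G_{\tau R})\Big|_{\tau=1}=-\mathbb E\operatorname{tr}\big[(R^{1/2}\mathcal G_RR^{1/2})^2\big].$$
So the averaged right-hand side of the Wetterich equation, divided by $n$, has a derivative bounded independently of $n$. It cannot develop a jump while (4.1) holds with $\lambda$ bounded below.

### 4.2 A convergent closure of the hierarchy

Put $\psi=\varphi/\sqrt N$. For $\psi\neq0$, let $\rho=|\psi|$ and $u=\psi/\rho$, and write $x=x^\perp+tu$ with $x^\perp\perp u$. For a density $\pi$ on the line, define
$$s[\pi]=-\pi'/\pi,\qquad m[\pi]=-(\pi*\gamma_{\rho^2})'/\pi .$$
Let $p(\cdot\mid x^\perp)$ be the conditional density of $t$. The Schwinger–Dyson equation, derived in Appendix A.6, is
$$\nabla S(x)=x-N\,\mathbb E_\psi\Big[\rho^2u\;(m-s)\big[p(\cdot\mid x^\perp)\big](t)\Big]-\vartheta(x),\qquad \mathbb E|\vartheta|^2\le A_\lambda M/N .\tag{4.2}$$
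Expanding $m$ in powers of $\rho$ produces derivatives of $S$ of every order, each depending on the whole field.

We close (4.2) by replacing $x^\perp$ with a *label* $\ell_k(\psi,x^\perp)$ from a finite set. Start with a constant label $\ell_0$ and repeat two steps.

1. In (4.2), drop $\vartheta$ and use the density of $t$ given $\ell_k$. Tabulate the resulting function of $t$ on a finite grid, and replace $\mathbb E_\psi$ by a finite average. This defines a vector field $V_k$.
2. Form $\ell_{k+1}$ by appending to $\ell_k$ finitely many rounded local averages of $t\mapsto\langle u,V_k(x^\perp+tu)\rangle$.

**Theorem 4.** *Assume (4.1) and let $0<\varepsilon<1$. The discretizations can be chosen so that, for some $k\le A_\lambda/\varepsilon$, the label $\ell_k$ takes at most $A_{\lambda,\varepsilon}$ values and*
$$\mathbb E\,|V_k-\nabla S|^2\le(\varepsilon+A_\lambda/N)\,M .$$
*The field $V_k$ is computed by a circuit with at most $A_{\lambda,\varepsilon}\,n\,L^{A_\lambda/\varepsilon}$ additions, multiplications and comparisons of real numbers.*

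The admissible coupling does not depend on $\varepsilon$. The constants stored in the circuit depend on $N$ and on the law of $\varphi$. We do not bound the time needed to prepare them.

### 4.3 Learning and the active RG

Take $R=\sigma_0^{-2}I$, so that $Y$ consists of noisy outputs of a random network at $n$ given inputs. Differentiating the density of $Y$ gives the Bayes estimator
$$\mathbb E[f\mid Y]=Y-\sigma_0^2(K+\sigma_0^2)^{-1/2}\nabla S(X).$$
Replacing $\nabla S$ by a field $V$ increases the squared risk by at most $\sigma_0^2\,\mathbb E|V-\nabla S|^2$. The choice $V(x)=x$ is kernel regression, whose risk is $\sigma_0^2\operatorname{tr}C$.

**Corollary 1.** *Assume (4.1) and $\operatorname{tr}C\ge1$. For fixed $\lambda$ and $\varepsilon$, a circuit of size polynomial in $n$ and $N$ attains the Bayes risk at the given inputs, up to $\varepsilon+A_\lambda/N$ times the risk of kernel regression.*

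**Remark 1.** The active RG is a special case of our flow. Take the exponential activation on the sphere, observed with white noise of fixed size $\sigma_0$. Then $b_\ell$ increases with $\sigma_W$, since each $(w\cdot\omega)^j$ is a positive semidefinite kernel. After division by $b_\ell$, the observation is the fixed field $N^{-1/2}\sum a_i\delta_{w_i}$ plus noise of size $\sigma_0/b_\ell$. Hence lowering $\sigma_W$ is an exact coarse-graining at every width, with regulator $b_\ell^2/\sigma_0^2$.

## 5 Conclusion and outlooks

For one hidden layer with bounded features, the NN-QFT correspondence is governed by the coupling $g$. At small $g$, the Feynman action approximates the true action with factorial error bounds. Under (4.1), the propagator is bounded in mean square and the hierarchy has a convergent closure, uniformly in the number of modes.

We have not treated deep networks, strong coupling, or a sharp cut-off at fixed $g$. Unbounded features are also excluded, and these include the Gauss-net with Gaussian hidden weights. It would be interesting to know whether (4.1) can be weakened to $g\le c$.

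## A Proofs and technical discussions

### A.1 Proof of Proposition 1

The number of edges is at least the number of vertices minus the number of components. Counting half-edges then shows that there are at most $2o+2$ legs.

Put $P_u=\varphi_u\varphi_u^T$. We claim that, for a word $u_1,\dots,u_m$ with $b$ distinct letters,
$$|\langle v,\mathbb E[P_{u_1}\cdots P_{u_m}]v\rangle|\le\langle v,Cv\rangle L^{m-b}.\tag{A.1}$$
Apply the factors from right to left in the space of square-integrable random vectors. Average over $\varphi_u$ immediately after its last occurrence.

A letter occurring once acts as $C$, which has norm at most $1$. For a repeated letter, the first occurrence acts on a vector $F$ independent of $\varphi_u$, and $\mathbb E|P_uF|^2\le L\,\mathbb E\langle F,CF\rangle$. Its norm is therefore at most $\sqrt L$. The last occurrence, with its average, is the adjoint of this map. Intermediate occurrences have norm at most $L$. For $m\ge2$, each end of the word also supplies a factor $\langle v,Cv\rangle^{1/2}$. The case $m=1$ is an equality. This proves (A.1).

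The tensor $T$ is a product over components. The squared norm for a component with non-root legs is obtained by gluing two copies along these legs. The root component has an odd number of them, so its double is connected and has an Euler trail from one root to the other. By (A.1), its norm is at most $\langle v,Cv\rangle^{1/2}L^{o'}$, where $o'$ is the order of that component.

Every other component, doubled if it has legs, has an Euler circuit. Summing (A.1) over an orthonormal basis and using $\operatorname{tr}C\le L$ bounds its norm by $L^{o'+1}$. Multiplying these bounds proves the proposition. ∎

### A.2 Gaussian estimates

Let $T(J)=\langle T,J^{\otimes D}\rangle$, possibly vector-valued, and let $\Sigma\succeq\lambda I$. The function $T(-\partial)\gamma_\Sigma/\gamma_\Sigma$ lies in the $D$-th Wiener chaos. The Hermite isometry and hypercontractivity [21] give, for $b\in\{2,4\}$,
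$$\Big\|\frac{T(-\partial)\gamma_\Sigma}{\gamma_\Sigma}\Big\|_{L^b(\gamma_\Sigma)}\le\Big(\frac{b-1}\lambda\Big)^{D/2}\sqrt{D!}\;\|T\| .\tag{A.2}$$
The map $(F,p)\mapsto|F|^b/p^{b-1}$ is convex, so (A.2) also holds for mixtures of translates of such Gaussians.

If $B\succeq0$ and $\operatorname{tr}B\le\lambda$, comparing determinants gives
$$\gamma_\Sigma\le e^{\operatorname{tr}B/2\lambda}\gamma_{\Sigma+B}\le2\gamma_{\Sigma+B}.\tag{A.3}$$

For a density $p$ with a non-degenerate Gaussian convolution factor, the derivatives of $\log p$ grow at most polynomially. Indeed, they are polynomials in the conditional moments of the standardized noise $\xi$. These moments grow polynomially because $\mathbb E[e^{|\xi|^2/2}\mid x]=\mathrm{const}/p(x)$ and $-\log p$ grows at most quadratically.

Finally, for smooth $F$ whose gradient has polynomial growth,
$$\operatorname{Var}F(X)\le\mathbb E\langle\nabla F(X),\Sigma\,\nabla F(X)\rangle .\tag{A.4}$$
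To see this, write $X=(I-C)^{1/2}\xi+\sum a_i\psi_i$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le\mathbb E\operatorname{Var}_\xi F+\sum_i\mathbb E\big(F(X)-F(X-a_i\psi_i)\big)^2 .$$
Bound the first term by the Gaussian Poincaré inequality. For the others, use $\mathbb E(\chi(a)-\chi(0))^2\le\mathbb E\chi'(a)^2$. This follows by applying the Poincaré inequality to the odd extensions of $\chi-\chi(0)$ from the two half-lines.

### A.3 Proof of Theorem 1

In case (b), read $\lambda=1/2$ throughout this proof. Fix a unit vector $v$, and put $Q=\partial_vS^{(r)}$, $q=2r-1$ and $\tau=1/(18r)$. The hypotheses give $q\le N$ and $g\le\lambda\tau$.

A *term* is an expression $\beta\hbar^k\mathcal A$, where $\beta\in\mathbb R$ and $\mathcal A$ is the amplitude of a diagram of order at most $k$. We write $D$ for its number of non-root legs.

**Step 1: the terms of the action.** Expanding the logarithm expresses $U_m$ through products of vertices of total degree $2m$. The absolute coefficients sum to at most $2^{m-1}2^{-m}\le1$.

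Apply the linked-cluster theorem to (2.1). It expresses $S_k$ as a sum over $j$ factors $U_{m_1},\dots,U_{m_j}$ with $\sum(m_i-1)=k$, and over partial pairings of their legs that connect the factors. The coefficients are $\pm1/j!$. Splitting a factor into $b$ vertices lowers $\sum(\frac12\deg-1)$ by $b-1$ and creates at most $b-1$ new components. Hence $\hbar^kS_k$ is a sum of terms, and $\deg Q\le q$.

For $k<r$ there are $h\le4r$ legs before pairing. The sum of $r^{D/2}$ over partial pairings is at most
$$\sum_i\binom h{2i}(4r)^ir^{h/2-i}\le(3\sqrt r)^h .$$
The interaction part of $S^{(r)}$ therefore satisfies
$$\sum|\beta|\tau^kr^{D/2}\le\exp\Big(\sum_{m\ge2}\tau^{m-1}(9r)^m\Big)=e^{9r}.$$
After choosing a root and adding $\langle v,x\rangle$, the corresponding sum for $Q$ is at most $e^{Ar}$.

**Step 2: the Schwinger–Dyson defect.** Each coefficient of the formal density $e^{U(-\partial)}\gamma_I$ is a polynomial times $\gamma_I$. Integration by parts gives, for the full formal action,
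$$(\partial_vS^{(\infty)})(\partial_J)\,Z(J)=\langle v,J\rangle Z(J).\tag{A.5}$$
It follows that
$$\mathcal R(J):=z(J)^q\Big[\frac{Q(\partial_J)Z(J)}{Z(J)}-\langle v,J\rangle\Big]=O(\hbar^r)$$
as a formal series. Both formally and at $\hbar=1/N$, the quantity $z^qQ(\partial)Z/Z$ equals
$$Q(\partial_h)\Big[e^{\langle h,(I-C)J\rangle+\frac12\langle h,(I-C)h\rangle}\sum_{j=0}^q\frac{\prod_{i<j}(1-i\hbar)}{j!}\Big(\frac{z(J+h)-z(J)}\hbar\Big)^jz(J)^{q-j}\Big]_{h=0}.\tag{A.6}$$

Expand (A.6). Its factors act on a diagram of $Q$ as follows.

- A difference quotient adds a vertex of degree $2m$ and a factor $\hbar^{m-1}$. This vertex has an $h$-leg, so it is attached to the diagram.
- A factor $z(J)$ adds nothing, or adds an isolated vertex of degree $2m$ and a factor $\hbar^m$.
- The exponential joins legs or turns them into $J$-legs, either directly or through a two-valent vertex.

In each case the order increases by no more than the power of $\hbar$. The only contribution whose root meets no vertex is $z^q\langle v,J\rangle$, which cancels in $\mathcal R$. Thus $\mathcal R$ is a sum of rooted terms. Those with $k<r$ sum to zero, and we discard them.

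A term of $Q$ with $D$ legs can be contracted in $D!\le r^{D/2}(2\sqrt r)^D$ ways. Give each $h$-leg the weight $h_0=2\sqrt r$ and each $J$-leg a weight $y\ge0$. Take absolute coefficients and set $\hbar=\tau$. The bracket in (A.6) is then at most
$$\exp\big(2h_0y+h_0^2+2/\tau+q\tau(y+h_0)^2/2\big)\le e^{Ar+13y^2/36}.$$
So the terms of $\mathcal R$ satisfy $\sum|\beta|\tau^ky^D\le e^{Ar+13y^2/36}$. Integrate against $ye^{-y^2/2}dy$, whose $D$-th moment is $2^{D/2}\Gamma(D/2+1)\ge\sqrt{D!}$. This gives $\sum|\beta|\tau^k\sqrt{D!}\le e^{Ar}$.

By Proposition 1, and since $k\ge r$ and $g\le\lambda\tau$,
$$\sum|\beta|N^{-k}\lambda^{-D/2}\sqrt{D!}\,\|T\|\le\frac{\langle v,Cv\rangle^{1/2}}{\sqrt\lambda}\Big(\frac{Arg}\lambda\Big)^r=:\delta_v .\tag{A.7}$$

**Step 3: from the defect to the density.** Put $B=N^{-1}\sum_{i\le q}\varphi_i\varphi_i^T$ and $\Sigma'=\Sigma-B$. In case (a), let $\mathcal E$ and $\mathcal E'$ be the whole space. In case (b), let $\mathcal E'=\{\|\Sigma'-I\|\le1/4\}$. Since $\|B\|\le qg\le1/8$,
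$$\{\|\Sigma-I\|\le1/8\}\subset\mathcal E'\subset\mathcal E .$$
The independent centered summands of $\Sigma-I$ have norm at most $g$, and their total variance has norm at most $g$. The matrix Bernstein inequality [22] gives $\mathbb P(\mathcal E'^c)\le2ne^{-1/(Ag)}$. If the constant in (b) is small enough, this is at most $(nN)^{-A'r}$ for any prescribed absolute $A'$.

For fixed $\Sigma$, we have $Q\gamma_\Sigma+\partial_v\gamma_\Sigma=P_\Sigma(-\partial)\gamma_\Sigma$, where
$$P_\Sigma(J)=e^{-\langle J,\Sigma J\rangle/2}Q(\partial_J)e^{\langle J,\Sigma J\rangle/2}-\langle v,J\rangle .$$
This has degree at most $q$ in $\Sigma$, so each monomial involves at most $q$ neurons. Relabel each monomial so that these are among the first $q$, and call the sum $\tilde P$. Since $\mathbf 1_{\mathcal E}\gamma_\Sigma$ is symmetric in the neurons, the function $\bar p=\mathbb E[\mathbf 1_{\mathcal E}\gamma_\Sigma]$ satisfies
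$$(Q-\partial_vS)\,\bar p=\mathbb E\big[\mathbf 1_{\mathcal E}\tilde P(-\partial)\gamma_\Sigma\big].\tag{A.8}$$
The same symmetry, applied to $e^{\langle J,\Sigma J\rangle/2}$, gives $\mathbb E[\tilde P(J)e^{\langle J,BJ\rangle/2}]=\mathcal R(J)$.

The event $\mathcal E'$ does not involve the first $q$ neurons. Comparing Fourier transforms shows that its contribution to (A.8) is $\mathbb E[\mathbf 1_{\mathcal E'}\mathcal R(-\partial)\gamma_{\Sigma'}]$. The series converges by (A.2) and (A.7). Also $\mathbb E[\mathbf 1_{\mathcal E'}\gamma_{\Sigma'}]\le2\bar p$ by (A.3).

On $\mathcal E\setminus\mathcal E'$, we use $\Sigma\succeq I/2$ and the crude bound $(nN)^{Ar}$ on the coefficients of $\tilde P$. Together these estimates give
$$\int(Q-\partial_vS)^2\,\bar p\le4\delta_v^2+(nN)^{Ar}\,\mathbb P(\mathcal E\setminus\mathcal E').$$
Sum over an orthonormal basis. The last term vanishes in (a), and is negligible in (b) because $g\ge1/N$. This proves both gradient bounds.

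**Step 4: the variance.** In case (b), apply (A.4) to $F=S-S^{(r)}$ under the unconditioned law. On $\mathcal E$, use $\Sigma\preceq\frac32I$ and Step 3. For all $x$,
$$|\nabla S(x)|=\big|\mathbb E[\Sigma^{-1}x\mid X=x,\mathcal E]\big|\le2|x| .$$
Since $\|\Sigma\|\le1+N$, the complement of $\mathcal E$ contributes at most $(nN)^{Ar}\mathbb P(\mathcal E^c)$, which is again negligible. Finally, $\operatorname{Var}(F\mid\mathcal E)\le2\operatorname{Var}F$. ∎

### A.4 Proof of Theorem 2

Constants here may depend on $d$ and $r$. Conditioning on $\mathcal E$ changes the law by at most $g^{10r}=o(\min(1,\eta))$, so we work with the conditioned law.

**Upper bound.** Let $F=S-S^{(r)}-\mathbb E(S-S^{(r)})$ and $\Omega=\{|F|\le1\}$. By Theorem 1(b),
$$\|\mathbf 1_\Omega e^Fp-p\|_1\le3\,\mathbb E|F|\le A\eta .$$
For small $\eta$, normalizing $\mathbf 1_\Omega e^Fp$ gives the required measure. Otherwise the bound is trivial.

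**The first omitted vertex.** Let $S_k^{\rm top}$ be the part of $S_k$ of degree $2k+2$. In (A.5), use
$$Q(\partial)Z/Z=Q(\partial_h)\,e^{\log Z(J+h)-\log Z(J)}\big|_{h=0},$$
and grade by degree minus twice the power of $\hbar$. The part of the exponent linear in $h$ preserves the grade, and the other parts lower it. Hence $x+\sum_k\nabla S_k^{\rm top}(x)$ is the formal inverse of
$$J\mapsto\zeta^{-1}\operatorname{Proj}_H\big(Je^{J^2/2}\big),\qquad\zeta=\int e^{J^2/2}.$$

Let $H'$ consist of the harmonics of the non-degenerate parity with degree at most $\Lambda/(2r+1)$. Its dimension is $M'\ge cM$. For $x\in H'$, the odd powers up to $x^{2r+1}$ lie in $H$, so the projection can be dropped to that order. Lagrange inversion then gives
$$J=\sum_kc_k(\zeta x)^{2k+1},\qquad c_k=\frac{(-1)^k(2k+1)^{k-1}}{2^kk!}\neq0 .$$
Therefore $(2r+2)S_r^{\rm top}(x)=c_r\int x^{2r+2}+\cdots$. The omitted terms are fixed multiples of products of at least two integrals $\int x^{2m}$, of total degree $2r+2$.

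Take for $x$ the reproducing kernel $k_w$ of $H'$. Then $\sup|x|=x(w)=\int x^2=M'$, so $\int x^{2m}\le M^{2m-1}$. The omitted terms are thus $O(M^{2r})$. The polynomial $x^{r+1}$ has degree at most $\Lambda$, so the reproducing inequality gives $x(w)^{2r+2}\le AM\int x^{2r+2}$. For large $M$ it follows that
$$|S_r^{\rm top}(k_w)|\ge cM^{2r+1},$$
and this value does not depend on $w$. Moreover,
$$\Big\|\int k_w^{\otimes(2r+2)}dw\Big\|^2=\iint k_w(w')^{2r+2}\,dw\,dw'\le M^{2r+1}.$$
By Cauchy–Schwarz, the symmetric tensor of $N^{-r}S_r^{\rm top}$ has norm at least $c\eta$.

**Lower bound.** Let $\deg Q\le2r$, and put $P=S^{(r+1)}+\mathbb E(S-S^{(r+1)})-Q$. Given $\Sigma\succeq I/2$, the highest chaos component of $P(X)$ has $L^2$ norm at least $c\eta$.

The Carbery–Wright inequality [23] states that $\mathbb P(|P|\le y\|P\|_2)\le ADy^{1/D}$ for a Gaussian polynomial of degree $D$. Theorem 1(b) gives $\|S-Q-P\|_2\le Ag\eta$. Hence, for $y>0$,
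$$\theta:=\mathbb P(|S-Q|\le y\eta)\le Ay^{1/(2r+2)}+Ag^2/y^2 .$$
Any probability density $\tilde p=\mathbf 1_\Omega e^{-Q}$ satisfies
$$\|p-\tilde p\|_1\ge(1-\theta)(1-e^{-y\eta}),\qquad\int\min(p,\tilde p)\le\theta+2e^{-y\eta}.$$
The first inequality, with a small fixed $y$, proves the lower bound. If $\eta\to\infty$, the second gives $\Delta_r\to1$, because $y$ is arbitrary. ∎

### A.5 A one-dimensional inequality

**Lemma 1.** *Let $0<\lambda\le1$ and $0<\rho^2\le c\lambda^2$. Let $t\sim\mathcal N(t_0,\lambda)$ and $a\sim\mathcal N(0,1)$ be independent. If $F\in C^1(\mathbb R)$ and $F'$ has polynomial growth, then*
$$\rho^{-1}\,\mathbb E\big[aF'(t+\rho a)\,\big(F(t+\rho a)-F(t)\big)\big]\ge-\tfrac\lambda2\,\mathbb EF'(t)^2 .$$

*Proof.* Put $h=\rho^2/\lambda$ and $\chi(y)=F(t_0+\rho y)$, and let $\xi\sim\mathcal N(0,1/h)$. Integrating by parts in $a$, the left side equals $\mathcal Q/(2\rho^2)$, where
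$$\mathcal Q=\mathbb E\big[(a^2-1)(\chi(\xi+a)-\chi(\xi))^2\big].$$
Since $h\le c\lambda$, it suffices to prove $\mathcal Q\ge-Ah\,\mathbb E\chi'(\xi)^2$ for small $h$. We may assume that $\mathbb E\chi(\xi)=0$. By density in the Sobolev space of a wider Gaussian, we may also assume that $\chi$ is a polynomial.

For $\zeta\in\mathbb C$, define the Bargmann transform $\hat\chi(\zeta)=\mathbb E[\chi(\xi)e^{\zeta\xi-\zeta^2/2h}]$. It is a polynomial vanishing at $0$. Let $\mu$ be the circular complex Gaussian law with $\int|\zeta|^2d\mu=h$. For fixed real $a,a'$,
$$\mathbb E_\xi[\chi(\xi+a)\chi(\xi+a')]=e^{-haa'}\int e^{a\bar\zeta+a'\zeta}\,|\hat\chi|^2\,d\mu .\tag{A.9}$$
Indeed, on the pair of generating functions $e^{\alpha y-\alpha^2/2h}$ and $e^{\beta y-\beta^2/2h}$, both bilinear forms equal $e^{\alpha\beta/h+\alpha a+\beta a'}$.

Differentiating (A.9) and using the Poincaré inequality gives
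$$\int|\zeta|^2|\hat\chi|^2d\mu=\mathbb E\chi'(\xi)^2+h\,\mathbb E\chi(\xi)^2\le2\,\mathbb E\chi'(\xi)^2 .\tag{A.10}$$
Write $\zeta=b+ik$ and $\kappa=1/(1+2h)$. Integrating over $a$ with (A.9) gives $\mathcal Q=\int W_h|\hat\chi|^2d\mu$, where
$$W_h(\zeta)=\sqrt\kappa\,(4\kappa^2b^2+\kappa-1)\,e^{2\kappa b^2}-2\operatorname{Re}\big(\zeta^2e^{\zeta^2/2}\big).$$

We first show that $W_0\ge0$. We have
$$\tfrac12W_0=2b^2e^{2b^2}+e^{(b^2-k^2)/2}\big[(k^2-b^2)\cos bk+2bk\sin bk\big].$$
If $|bk|\le\pi/2$, the bracket is at least $-b^2$, which suffices. Otherwise $k^2\le4b^2k^4/\pi^2$. The bracket has modulus at most $b^2+k^2$, and
$$e^{-k^2/2}(b^2+k^2)\le b^2\Big(1+\frac{64}{\pi^2e^2}\Big)\le2b^2 .$$
This proves $W_0\ge0$.

For $|b|\le1$ we have $|W_h-W_0|\le Ah$. For $|b|\ge1$ and small $h$, the first term of $W_h$ is at least $3b^2e^{3b^2/2}$, while the second has modulus at most $4b^2e^{b^2/2}$. Thus $W_h\ge-Ah$ everywhere.

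Near the origin, $W_h=2|\zeta|^2-2h+O((|\zeta|^2+h)^2)$. So there is an absolute $\delta>0$ such that, for small $h$,
$$W_h\ge\tilde W-Ah|\zeta|^2,\qquad\tilde W=(1.9|\zeta|^2-2.1h)\,\mathbf 1_{|\zeta|^2\le\delta}.$$
For small $h$,
$$\int\tilde W|\zeta|^2d\mu=h^2\int_0^{\delta/h}(1.9y-2.1)\,ye^{-y}dy>0 .$$
The function $\tilde W$ changes sign once, from negative to positive. Hence $\int\tilde W|\zeta|^{2j}d\mu>0$ for every $j\ge1$. Since $\tilde W$ is radial and $\hat\chi(0)=0$, it follows that $\int\tilde W|\hat\chi|^2d\mu\ge0$. Now (A.10) completes the proof. ∎

### A.6 Proof of equation (4.2) and Theorem 3

Norms of functions are taken under $p$. Let $y=a\psi$ be an additional independent neuron. Let $p_-$ be the density of $X-a_1\psi_1$, with Laplace transform $Z_-=Z/z$. The identity $\nabla Z=(I-C)JZ+N\nabla z\,Z_-$ gives
$$xp=-(I-C)\nabla p+N\,\mathbb E[y\,p(x-y)]+\vartheta p,\tag{A.11}$$
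where $\vartheta p=\Theta(-\partial)p_-$ and $\Theta=N(1-z)\nabla z$.

We have $\|N\mathbb E\psi^{\otimes2j}\|^2\le g^{2j-2}\operatorname{tr}C^2\le g^{2j-2}M$. So the part of $\Theta$ of degree $2j+1$, for $j\ge1$, has norm at most $(M/N)g^{j-1}/j!$. There are no other parts. By (A.3), $p_-\le2p$. Summing (A.2) therefore gives
$$\|\vartheta\|_4\le A\frac MN\lambda^{-3/2},\qquad\Big\|\frac{\partial_v(\vartheta p)}p\Big\|_2\le A\frac MN\lambda^{-2},\qquad\|\partial_vS\|_4\le A\lambda^{-1/2}.$$
In particular, $\|\vartheta\|_2^2\le A_\lambda M/N$ and $\|\partial_v\vartheta\|_2\le Ag/\lambda^2\le A$.

Now divide (A.11) by $p$. With $m$ and $s$ evaluated on $p(\cdot\mid x^\perp)$, we have $\mathbb E_a[a\,p(x-a\psi)]=\rho\,m\,p$ and $C\nabla S=N\mathbb E_\psi[\rho^2u\,s]$. This proves (4.2).

Let $F=\partial_vS$. Apply $-\partial_v$ to (A.11) and subtract $F$ times (A.11). The result is
$$(v-\partial_v\vartheta)\,p=p\,(I-C)\nabla F+N\,\mathbb E\big[y\,(F(x)-F(x-y))\,p(x-y)\big].$$
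Take the scalar product with $\nabla F$ and integrate:
$$\mathbb E\langle v-\partial_v\vartheta,\nabla F\rangle=\mathbb E\langle\nabla F,(I-C)\nabla F\rangle+N\,\mathbb E\big[(F(X+y)-F(X))\langle y,\nabla F(X+y)\rangle\big].$$

Given $\psi$, the vector $X$ contains an independent Gaussian component of variance $\lambda$ along $u$, because $I-C\succeq\lambda uu^T$. Condition on its other components and apply Lemma 1. The last term is then at least $-\frac\lambda2\mathbb E\langle\nabla F,C\nabla F\rangle$. Hence $\frac\lambda2\|\nabla F\|_2^2\le A\|\nabla F\|_2$, which is the first bound.

Differentiating the density of $Y$ twice gives
$$R^{1/2}\mathcal G_RR^{1/2}=I-O^T(\nabla^2S)\,O,\qquad O=(K+R^{-1})^{-1/2}R^{-1/2}.$$
Since $\|O\|\le1$, the second bound follows. ∎

### A.7 Proof of Theorem 4

Constants $A$ here may depend on $\lambda$. Call a density on the line *smoothed* if it is the convolution of a probability measure with $\gamma_\lambda$. The density of $t$ given $x^\perp$, or given any function of $x^\perp$, is smoothed.

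Expand $m[\pi]$ in powers of $\rho$ and apply (A.2). For every smoothed $\pi$ and $G\in\{s[\pi],m[\pi]\}$, this gives
$$\|G\|_{L^4(\pi)}+\|G'\|_{L^2(\pi)}\le A .\tag{A.12}$$
For the derivative we used $G'=(G\pi)'/\pi+G\,s[\pi]$.

**Step 1: a convex functional.** We claim that
$$\mathcal I(\pi)=\int\big(s[\pi]\,m[\pi]+\tfrac\lambda2s[\pi]^2\big)\,\pi$$
is convex on smoothed densities. At an interior point of a segment, write $\dot\pi=F\pi$. Then $F$ is bounded, and $F'$ has polynomial growth and lies in $L^4(\pi)$. We have
$$\dot s=-F',\qquad\pi\dot m=\rho^{-1}\mathbb E_a\big[a\,(F(t-\rho a)-F(t))\,\pi(t-\rho a)\big].$$
Since $\pi$, $s\pi$ and $m\pi$ are affine along the segment,
$$\ddot{\mathcal I}=\int(2\dot s\dot m+\lambda\dot s^2)\,\pi=\frac2\rho\,\mathbb E\big[aF'(t+\rho a)(F(t+\rho a)-F(t))\big]+\lambda\,\mathbb EF'(t)^2,$$
with $t\sim\pi$. This is non-negative by Lemma 1, applied to each Gaussian component of $\pi$.

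The functional $\mathcal I$ is also bounded and continuous under weak convergence of the mixing measure. Indeed, the integrands converge locally uniformly, and (A.12) controls the tails. Convexity therefore extends to the endpoints. By the law of large numbers, Jensen's inequality holds for arbitrary mixtures.

**Step 2: the Hilbert space.** Let $\mathcal H$ be the $L^2$ space of functions of $(\psi,x)$ for the measure $N\rho^2\,\mathbb P(d\psi)\,p(x)dx$. Its total mass is at most $M$. Define
$$\Psi G=N\,\mathbb E_\psi[\rho^2u\,G],\qquad\Psi^*V=\langle u,V\rangle .$$
These maps between $\mathcal H$ and vector fields in $L^2(p)$ are adjoint, and $\|\Psi\|^2=\|C\|=1-\lambda$.

Let $\mathbf s$ and $\mathbf w$ be $s$ and $m-s$ evaluated on $p(\cdot\mid x^\perp)$. Then $\mathbf s=\Psi^*\nabla S$ and $\|\mathbf w\|^2\le AM$. Equation (4.2) reads
$$\nabla S=x-\Psi\mathbf w-\vartheta .\tag{A.13}$$

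Let $\Pi_k$ be the conditional expectation given $(\psi,t,\ell_k)$. Because $s[\pi]\pi$ and $m[\pi]\pi$ are linear in $\pi$, applying $\Pi_k$ replaces $p(\cdot\mid x^\perp)$ by the density of $t$ given $\ell_k$. Jensen's inequality for $\mathcal I$ thus becomes
$$\big\langle(1-\Pi_k)\mathbf w,(1-\Pi_k)\mathbf s\big\rangle\ge-(1+\tfrac\lambda2)\,\|(1-\Pi_k)\mathbf s\|^2 .\tag{A.14}$$

**Step 3: discretization.** Given $0<\delta<1$, we arrange that
$$\|V_k-(x-\Psi\Pi_k\mathbf w)\|^2\le\delta M,\tag{A.15}$$
$$|\langle(1-\Pi_{k+1})G,\Psi^*V_k\rangle|\le\delta M\qquad\text{for }G\in\{\mathbf s,\mathbf w\}.\tag{A.16}$$
Divide $[-B,B]$ into cells of length $\eta$, where $B\ge1$. Note that $\mathbb Et^2=1$.

For (A.15), put $G=\Pi_k\mathbf w$. For each $\psi$ and label, replace $G$ on every cell by its conditional mean $\bar G$, and by zero outside $[-B,B]$. On a cell, $(G-\bar G)\pi$ has integral zero, so
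$$\int|G-\bar G|\,\pi\le\eta\int\big(|G'|+|G-\bar G|\,|s[\pi]|\big)\,\pi .$$
By (A.12) and interpolation between $L^1$ and $L^4$, we get $\|G-\bar G\|^2\le AM(\eta^{2/3}+B^{-1})$.

Next replace the expectation in $\Psi\bar G$ by an average over $P$ independent features. The mean squared error is at most $L\|\bar G\|^2/P$. For large $B$ and small $\eta$, some choice of $P=\lceil AL/\delta\rceil$ features therefore gives (A.15).

For (A.16), put $\nu=\Psi^*V_k$, so that $\|\nu\|^2\le AM$. Put $H=(1-\Pi_{k+1})G$ with $G\in\{\mathbf s,\mathbf w\}$. Whatever the new label is, (A.12) bounds the integrals of $H^4$ and $(\partial_tH)^2$ by $AM$. We modify $\nu$ three times.

- Clip it to $[-B,B]$ and set it to zero for $|t|>B$. By the Hölder and Chebyshev inequalities, $\langle H,\nu\rangle$ changes by at most $AMB^{-1/2}$.
- Replace it by its Lebesgue average in $t$ on each cell. On a line, the pairing changes by at most $2B\eta\int|\partial_t(H\,p(t\mid x^\perp))|\,dt$. The total change is at most $AMB\eta$.
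- Replace each average by an average over $J$ points of the cell, rounded to a multiple of $J^{-1/2}$. Independent uniform points give a mean squared error of at most $AMB^2/J$. Fix points achieving this bound. The pairing changes by at most $AMB/\sqrt J$.

Append these rounded averages to $\ell_k$ to form $\ell_{k+1}$. The modified $\nu$ is a function of $(t,\ell_{k+1})$, so it is orthogonal to $H$. Choosing $B$, then $\eta$, then $J$, in terms of $\delta$ and $\lambda$ only, gives (A.16).

**Step 4: convergence.** Put
$$e=V_k-\nabla S,\qquad\alpha=(1-\Pi_{k+1})\mathbf s,\qquad\beta=(1-\Pi_{k+1})\mathbf w .$$
Since $\mathbf s=\Psi^*V_k-\Psi^*e$, the bound (A.16) gives
$$\|\alpha\|^2=\langle\alpha,\mathbf s\rangle\le\delta M+\sqrt{1-\lambda}\,\|\alpha\|\,\|e\| .$$
Hence $\|\alpha\|^2\le(1-\lambda)\|e\|^2+2\delta M$. In the same way, $\langle\beta,\alpha\rangle=\langle\beta,\mathbf s\rangle\le\delta M-\langle\Psi\beta,e\rangle$. Combining these with (A.14) gives
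$$\langle\Psi\beta,e\rangle\le(1-\tfrac\lambda2)\|e\|^2+4\delta M .$$
Therefore $\frac\lambda2\|e\|^2\le\langle e-\Psi\beta,e\rangle+4\delta M$, and so
$$\|e\|^2\le A\|e-\Psi\beta\|^2+A\delta M .$$

By (A.13),
$$e-\Psi\beta=\big(V_k-x+\Psi\Pi_k\mathbf w\big)+\vartheta+\Psi(\Pi_{k+1}-\Pi_k)\mathbf w .$$
The increments $(\Pi_{k+1}-\Pi_k)\mathbf w$ are orthogonal, so their squared norms sum to at most $AM$. Among the first $k_0$ steps there is thus one for which
$$\|V_k-\nabla S\|^2\le AM\big(k_0^{-1}+\delta+N^{-1}\big).$$
Take $k_0=\lceil2A/\varepsilon\rceil$ and $\delta=\varepsilon/(2A)$.

It remains to count operations. The labels and tables have size at most $A_{\lambda,\varepsilon}$. Evaluating $V_k$ requires one table look-up for each of $P\le A_{\lambda,\varepsilon}L$ features. Each look-up needs at most $A_{\lambda,\varepsilon}$ scalar products, comparisons and evaluations of earlier fields. The costs satisfy
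$$T_k\le A_{\lambda,\varepsilon}L\big(n+\max_{j<k}T_j\big),$$
so $T_k\le A_{\lambda,\varepsilon}\,nL^{k_0}$ for $k<k_0$. ∎
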